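\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\sigLB}{\sigma_{\mathrm{LB}}}
\newcommand{\qLB}{q_{\mathrm{LB}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Elementary Convergence Analysis of Evolution Strategies\\
for Mixed-Integer Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamano, Uchida, and Shirakawa studied two mixed-integer variants of the (1+1)
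evolution strategy, started from optimal integer variables. They showed that
(1+1)-LB-ES converges prematurely when there are many integer variables, whereas
(1+1)-LUB-ES reaches accuracy $\epsilon$ in $d$ continuous variables after
$\Theta(d\log(1/\epsilon))$ expected iterations. We give short, self-contained
proofs of both theorems. The main tool is one change of variables in a Gaussian
integral. It shows that, above a single step-size threshold, a successful
mutation gains $\Omega(1/d)$ in log-distance with probability at least $1/14$.
Linear convergence then reduces to two cases, and the same change of variables
gives the matching lower bound. Premature convergence follows from the
summability of the step-sizes. We import no drift theorem and no earlier result
on evolution strategies. The proofs also remove the condition on $d$ from the
first theorem, the need for many integer variables from the second, and the
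restriction on the initial step-size from both.
\end{abstract}

\noindent\textbf{Keywords:} evolution strategies, mixed-integer optimization,
success-based step-size adaptation, linear convergence, premature convergence

\section{Introduction}

Evolution strategies (ES) minimize a black-box function by adding Gaussian noise
to the current solution. The scale of the noise, called the step-size, is adapted
during the run. Under the success rule, which goes back to
Rechenberg~\cite{Rechenberg}, it grows when mutations are accepted often and
shrinks otherwise.

In the continuous domain, linear convergence of the (1+1)-ES has been proved by
runtime analysis~\cite{Jag07}, by Markov chain stability~\cite{AH13}, and by
drift analysis~\cite{AAG18,MFSA}. Akimoto, Auger, and Glasmachers~\cite{AAG18}
obtained the expected hitting time $\Theta(d\log(1/\epsilon))$ on the sphere
function. They add a step-size penalty to the log-distance and treat small,
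intermediate, and large step-sizes separately. He~\cite{He26} recently analyzed
the $1/5$-rule on general smooth functions. That proof also has three regimes,
and it handles large steps by coupling the offspring with an auxiliary one.

Mixed-integer variants of ES often round some coordinates of the sample. To keep
these coordinates from freezing, their standard deviation is bounded from
below~\cite{CMAwM,LBIC}, and sometimes also from above~\cite{CatCMAwM}. Hamano,
Uchida, and Shirakawa~\cite{HUS26} determined how these bounds affect the
continuous variables on the benchmark \textsc{LexicoSphereInt}. With the lower
bound alone, (1+1)-LB-ES converges prematurely. With both bounds, (1+1)-LUB-ES
converges linearly. Their analysis consists of ten propositions. It uses a
Bessel-function estimate for the non-central $\chi^2$-distribution, a variance
bound through Wallis integrals, three drift theorems, and the main estimates
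of~\cite{AAG18}. Algorithms that mutate the discrete variables by bit flips are
a separate line of work, for which we refer to~\cite{KS26} and its references.

In this study, we prove both main theorems of~\cite{HUS26} from first principles.
We take the statements from the revised version of that paper, which corrects a
rate in the first theorem (see Remark~\ref{rem:rate}). There are two
simplifications.
\begin{itemize}
\item For (1+1)-LUB-ES, we compare the Gaussian mass of the ball of improving
points with that of a slightly smaller ball, by dilating one onto the other
(Proposition~\ref{prop:dilation}). This bounds the probability of a success by
$14$ times the probability of substantial progress, for every step-size above a
threshold. The intermediate and large regimes thus become one. The same few lines
replace the compactness argument, the limit $d\to\infty$, and the hit-and-run
lemma that~\cite{HUS26} takes from~\cite{AAG18}.
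\item For (1+1)-LB-ES, we estimate the step-size itself instead of the logarithm
of its ratio to the distance. Its expectation decays geometrically, and this
bounds all the progress that remains.
\end{itemize}

Several ingredients come from earlier work. Penalizing the log step-size is due
to~\cite{AAG18}. The penalty on the integer standard deviation and the count of
successes in blocks of $s$ iterations are from~\cite{HUS26}. The absolute value as
a penalty, a square-root bound on the success probability, and the principle that
large successful steps pay for themselves all appear in~\cite{He26}. There, the
principle takes two coupling lemmas, loses an additive $1/10$ in probability, and
is supplemented by an estimate for intermediate steps. Our dilation avoids all
three, but it is specific to the sphere. Counting iterations on the two sides of
one step-size threshold is standard for methods with a sufficient decrease
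test~\cite{GRVZ15,CS18}, and Proposition~\ref{prop:dilation} stands in for that
test. Finally, Huang and Zhang~\cite{HZ26} prove non-convergence of probabilistic
direct search from summable step-sizes after a run of failures, and our proof of
Theorem~\ref{thm:lb} follows the same plan. Rudolph~\cite{Rudolph01} gave an early
proof of premature convergence under a success rule.

\section{Formulations}

\subsection{Notation}
There are $d\ge1$ continuous and $n\ge1$ integer variables; \cite{HUS26} writes
$d_{\mathrm{co}}$ and $d_{\mathrm{in}}$. The standard normal distribution function
and density are $\Phi$ and $\phi$. The map $\mathrm{Int}$ rounds each coordinate
to the nearest integer. We write $\F_t$ for the history before iteration $t$, and
$\E_t$, $\Prob_t$ for expectation and probability given $\F_t$.

\subsection{Algorithms}
Both algorithms have parameters $\alpha>1$, $s>1$, and $\sigLB>0$, where $\alpha$
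and $s$ do not depend on the dimensions. Put $\beta=\alpha^{1/(s-1)}$. The state
consists of a solution $(\m_t,\bmu_t)\in\R^d\times\Z^n$, a step-size $\sigma_t$,
and a diagonal matrix $\boldsymbol D_t$. Iteration $t$ draws independent standard
normal vectors $\bxi_t^{\mathrm{co}}$, $\bxi_t^{\mathrm{in}}$ and forms
\[
\x_t=\m_t+\sigma_t\bxi_t^{\mathrm{co}},\qquad
\z_t=\mathrm{Int}\bigl[\bmu_t+\sigma_t\boldsymbol D_t\bxi_t^{\mathrm{in}}\bigr].
\]
If $(\x_t,\z_t)$ is no worse than the current solution, it replaces that solution
and we set $S_t=1$ (a success). Otherwise $S_t=0$ (a failure). The $1/s$-success
rule multiplies the step-size by $\alpha$ or by $1/\beta$, respectively:
\begin{equation}\label{eq:sigma}
\sigma_{t+1}=\beta^{sS_t-1}\sigma_t .
\end{equation}

The algorithms differ in how they update a diagonal entry $w$ of
$\sigma_t\boldsymbol D_t$. In (1+1)-LB-ES it becomes
$\max\{\sigLB,\,w\sigma_{t+1}/\sigma_t\}$. In (1+1)-LUB-ES the factor
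$\sigma_{t+1}/\sigma_t$ is capped at $1$, unless the offspring was accepted and
changed that integer coordinate.

\subsection{Problems}
\textsc{LexicoSphereInt} ranks solutions by $\|\z\|$ and breaks ties by $\|\x\|$,
smaller being better. As in~\cite{HUS26}, we start from $\bmu_0=\boldsymbol0$ and
$\m_0\ne\boldsymbol0$. We allow any $\sigma_0>0$ and any positive multiple
$\boldsymbol D_0$ of the identity. Then $\bmu_t=\boldsymbol0$ for all $t$, and
$S_t=1$ exactly when $\z_t=\boldsymbol0$ and $\|\x_t\|\le\|\m_t\|$. The diagonal
entries of $\sigma_t\boldsymbol D_t$ share one value $w_t$, which obeys
\begin{align}
w_{t+1}&=\max\{\sigLB,\ \beta^{sS_t-1}w_t\} &&\text{for (1+1)-LB-ES},\label{eq:lb}\\
w_{t+1}&=\max\{\sigLB,\ \beta^{S_t-1}w_t\} &&\text{for (1+1)-LUB-ES}.\label{eq:lub}
\end{align}
The distance $r_t=\|\m_t\|$ is non-increasing and almost surely positive. We write
\[
r_\infty=\lim_{t\to\infty}r_t,\qquad G_t=\log(r_t/r_{t+1})\ge0,\qquad
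T_\epsilon=\min\{t:r_t\le\epsilon\}.
\]

\section{Analysis}

The event $\z_t=\boldsymbol0$ has conditional probability $q(w_t)$, where
\[
q(w)=\Bigl(1-2\Phi\Bigl(-\frac1{2w}\Bigr)\Bigr)^{n}
\]
is decreasing in $w$. The lower bound $\sigLB$ is parameterized by the mutation
probability $p=2\Phi(-1/(2\sigLB))$, and we put $\qLB=q(\sigLB)=(1-p)^n$. These
are $p^{\mathrm{mut}}_{\mathrm{in}}$ and $p^{\mathrm{succ}}_{\mathrm{in,LB}}$
in~\cite{HUS26}. For $a\ge0$, let $P_t(a)=\Prob_t(\|\x_t\|\le e^{-a}r_t)$. The two
parts of the offspring are sampled independently, so
\begin{equation}\label{eq:product}
\E_t[S_t]=q(w_t)P_t(0),\qquad \Prob_t(G_t\ge a)=q(w_t)P_t(a)\quad(a>0).
\end{equation}
Appendix~\ref{app:props} proves the propositions below, and
Appendix~\ref{app:main} proves the main results.

\subsection{Properties of the Normal Distribution}

Let $\x\sim\mathcal N(\m,\sigma^2\mathbf I_d)$ with $r=\|\m\|>0$, and let
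$P(a)=\Prob(\|\x\|\le e^{-a}r)$. We begin with rough bounds on a single mutation.

\begin{proposition}\label{prop:basic}
We have
\[
\frac12-\sqrt{\frac{d\sigma}{r}}\le P(0)\le\min\Bigl\{\frac12,\frac r\sigma\Bigr\}
\qquad\text{and}\qquad \E\bigl[\max\{0,r-\|\x\|\}\bigr]\le\sigma .
\]
\end{proposition}

The next proposition is the main tool. Its first inequality limits the progress
of any mutation. Its second says that, unless the step-size is small, a constant
fraction of the successes make substantial progress.

\begin{proposition}\label{prop:dilation}
For every $a>0$,
\[
P(a)\le e^{-da}\qquad\text{and}\qquad
P(0)\le\Bigl(1+e^{\,da+\frac32(ar/\sigma)^2}\Bigr)P(a).
\]
In particular, $P(0)\le14\,P(a)$ whenever $a\le1/d$ and $\sigma/r\ge a$.
\end{proposition}

By~\eqref{eq:product}, both algorithms satisfy $\Prob_t(G_t\ge a)\le e^{-da}$.
Integrating this tail gives
\begin{equation}\label{eq:moments}
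\E_t[G_t]\le1/d,\qquad \E_t[G_t^2]\le2/d^2 .
\end{equation}

The last property is needed only for (1+1)-LB-ES.

\begin{proposition}\label{prop:integer}
If $p\in\Theta(1/n)$, then $q(\beta\sigLB)\to0$ as $n\to\infty$.
\end{proposition}

\subsection{Premature Convergence of (1+1)-LB-ES}

In this subsection $s\ge2$ is an integer, as in~\cite{HUS26}. A success keeps
$w_t\ge\beta\sigLB$ during the next $s-1$ iterations. By
Proposition~\ref{prop:integer}, a block of $s$ iterations therefore rarely
contains two successes. A block with one success leaves the step-size unchanged,
and a block with none shrinks it. To quantify this, put
\[
\lambda=1-2^{-s-1}(1-\beta^{-s})\in(0,1),\qquad C=\frac{s\alpha^s}{1-\lambda}>1 .
\]

\begin{proposition}\label{prop:contract}
Consider (1+1)-LB-ES with $q(\beta\sigLB)\le1/C$. For all $t\ge1$ and $k\ge0$,
\[
\E_t[\sigma_{t+k}]\le\alpha^s\lambda^{\lfloor k/s\rfloor}\sigma_t
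\qquad\text{and}\qquad \E_t[r_t-r_\infty]\le C\sigma_t .
\]
\end{proposition}

From any state, a run of failures makes $C\sigma_t\le r_t/2$ with probability
bounded away from zero. This leads to \cite[Theorem~1]{HUS26}, without its
condition on $d$.

\begin{theorem}\label{thm:lb}
Consider (1+1)-LB-ES on \textsc{LexicoSphereInt} with $p\in\Theta(1/n)$. There is
$D\in\mathbb N$ such that the following hold for all $n\ge D$ and $d\ge1$.
\begin{itemize}
\item $\E[r_t]\ge C_{\mathrm{lower}}\,r_0$ for all $t$, where
$C_{\mathrm{lower}}>0$ depends only on $\alpha$ and $s$.
\item With probability $1$, we have $r_\infty>0$ and, as $\tau\to\infty$,
\begin{equation}\label{eq:rate}
0\ \ge\ \E_{s\tau}\Bigl[\log\frac{r_{s\tau+1}}{r_{s\tau}}\Bigr]
\ \ge\ \E_{s\tau}\Bigl[\log\frac{r_{s(\tau+1)}}{r_{s\tau}}\Bigr]
\ \ge\ -O\bigl(\lambda^{\tau/4}\bigr).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:rate}
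The first version of~\cite{HUS26} states the rate $-O(e^{-3\tau})$ for the first
expectation in~\eqref{eq:rate}. Its errata replace this by the almost sure rate
$-\exp(-\Omega(\tau))$ for the second, which is what we prove. The original rate
is false whenever $s\log\beta<3$, for example for $\alpha=1.5$ and $s=5$; see
Appendix~\ref{app:main}.
\end{remark}

\subsection{Linear Convergence of (1+1)-LUB-ES}

In this subsection $s>2$ is real. Let
\[
K_t=\max\bigl\{0,\lceil\log_\beta(w_t/\sigLB)\rceil\bigr\},\qquad J_t=K_t-K_{t+1}.
\]
By~\eqref{eq:lub}, $K_t$ is the number of failures still needed to bring $w_t$
down to $\sigLB$. If $w_t>\sigLB$, then $J_t=1-S_t$. Otherwise $J_t=0$ and
$q(w_t)\ge\qLB$. In either case,
\begin{equation}\label{eq:int}
\E_t[sS_t+2J_t]\ge\min\{2,\ s\qLB P_t(0)\}.
\end{equation}
Theorem~\ref{thm:lub} needs no further estimate on the integer variables.

Given $a,c>0$ and a $1$-Lipschitz penalty $\psi:\R\to[0,\infty)$, we assign to
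iteration $t$ the bounded score
\[
Z_t=c\,\ind{G_t\ge a}+2J_t+\psi(y_t)-\psi(y_t+sS_t-1),
\qquad\text{where}\quad y_t=\log_\beta\frac{\sigma_t}{a\alpha r_t}.
\]
The score rewards substantial progress, a decrease of $w_t$, and a step-size
update that lowers the penalty. Its sum is controlled by
\[
V_t=\log r_t+b\,\psi(y_t)+2bK_t,
\qquad\text{where}\quad b=\Bigl(\frac ca+\frac1{\log\beta}\Bigr)^{-1}.
\]

\begin{proposition}\label{prop:sum}
Suppose $\E_t[Z_t]\ge\delta>0$ for all $t$. Then, for all $T\in\mathbb N$ and
$0<\epsilon<r_0$,
\[
\E[\log r_T]\le V_0-b\delta\,T\qquad\text{and}\qquad
\E[T_\epsilon]\le\frac{V_0-\log\epsilon+bc}{b\delta}.
\]
\end{proposition}

We take $\psi(y)=|y|$. A small step-size tends to grow, which lowers this penalty.
At any other step-size, a failure lowers the penalty, and
Proposition~\ref{prop:dilation} pays for the successes.

\begin{proposition}\label{prop:score}
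Suppose $s>2/\qLB$, and choose
\begin{equation}\label{eq:choice}
\delta=\min\Bigl\{1,\frac{s\qLB-2}{4}\Bigr\},\qquad
a=\frac{\delta^2}{s^2\beta^sd},\qquad c=28s,\qquad \psi(y)=|y| .
\end{equation}
Then $\E_t[Z_t]\ge\delta$ for all $t$.
\end{proposition}

Together these give \cite[Theorem~2]{HUS26}, with $s>2/\qLB$ as the only
hypothesis.

\begin{theorem}\label{thm:lub}
Consider (1+1)-LUB-ES on \textsc{LexicoSphereInt} with any $d,n\ge1$ and
$s>2/\qLB$. With the choice~\eqref{eq:choice}, the following hold.
\begin{itemize}
\item $B=b\delta=\delta\big/\bigl(28s^3\beta^s\delta^{-2}d+1/\log\beta\bigr)$ is
positive and in $\Theta(1/d)$.
\item $\E[\log r_T]\le V_0-BT$ for all $T\in\mathbb N$.
\item For all $0<\epsilon<r_0$,
\[
d\log\frac{r_0}{\epsilon}\ \le\ \E[T_\epsilon]\ \le\ \frac{V_0-\log\epsilon+1/d}{B}.
\]
In particular, $\E[T_\epsilon]\in\Theta(d\log(1/\epsilon))$ as $\epsilon\to0$.
\end{itemize}
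\end{theorem}

As in~\cite{HUS26}, the implied constants depend on $\alpha$, $s$, and a lower
bound on $s\qLB-2$. The initial standard deviations enter the upper bound only
through the additive term $(|y_0|+2K_0)/\delta$.

The choice~\eqref{eq:choice} is made for brevity and does not optimize $B$. The
particular constants of~\cite{HUS26} come from another choice in
Proposition~\ref{prop:sum}. We record it for comparison; neither theorem depends
on it. Regard $P(a)$ as a function of $\bar\sigma=d\sigma/r$. Fix
\[
0<p_u<1/s\qquad\text{and}\qquad 1/(s\qLB)<p_\ell<1/2,
\]
and let $\ell$ and $u$ be the values of $\bar\sigma$ at which $P(0)$ equals
$p_\ell$ and $p_u$. Assume $u/\ell>\beta^s$ and $d\log\alpha>1$. (The lower bounds
on $p_\ell$ and $d$ are implicit in~\cite{HUS26}, where they make $B_3$ and $r'$
positive.) Set
\begin{gather*}
a'=\frac1{d-1/\log\alpha},\qquad p'=\min_{\ell\le\bar\sigma\le u}P(a'),\qquad
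v=\frac{p'}{2d\log\alpha},\\
a=\frac1{d(1-v)},\qquad p^*=\min_{\ell\le\bar\sigma\le u}P(a),\qquad
c=\frac{2(s-1)}{p'},\\
\psi(y_t)=\max\Bigl\{0,\ \log_\beta\frac{\alpha\ell}{\bar\sigma_t},\
\log_\beta\frac{\beta\bar\sigma_t}{u}\Bigr\},
\qquad\text{where}\quad\bar\sigma_t=\frac{d\sigma_t}{r_t}=da\alpha\beta^{y_t}.
\end{gather*}

\begin{corollary}\label{cor:constants}
With this choice, $b=v\log\beta$. The bounds of Theorem~\ref{thm:lub} hold with
$B=b\delta\in\Theta(1/d)$, where
\[
\delta=\min\bigl\{\qLB(cp^*-s),\ \ s\qLB p_\ell-1,\ \ \qLB(1-sp_u)\bigr\}>0 .
\]
\end{corollary}

The revised version of~\cite{HUS26} starts from $w_0=\beta^K\sigLB$ with an
integer $K\ge0$. In that case $V_0$ is exactly its $V(\theta_0)$. Multiplied by
$b$, the three terms of $\delta$ are the constants $B_2$, $B_3$, $B_4$ of the first
version. The further term $B_1$ in the minimum there, and the correction to $B_2$
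in the errata, can only lower $B$. Hence the corollary implies the explicit
inequalities of \cite[Theorem~2]{HUS26}.

\section{Conclusion}

We have reproved the premature convergence of (1+1)-LB-ES and the linear
convergence of (1+1)-LUB-ES by elementary arguments and under fewer assumptions.
The first result follows from a geometric series of expected step-sizes. The
second follows from a dilation of the ball of improving points and a telescoping
sum. Like~\cite{HUS26}, we treat only the phase in which the integer variables are
already optimal. The earlier phase and the boundary case $s\qLB=2$ are left for
future work.

\appendix

\section{Existing Theorems}

Beyond basic properties of expectations, we use only L\'evy's zero--one law
\cite[Chapter~14]{Williams}: if an event $A$ belongs to the $\sigma$-algebra
generated by $\bigcup_t\F_t$, then $\Prob_t(A)\to\mathbf 1_A$ almost surely.

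\section{Proofs of Propositions}\label{app:props}

\subsection{Proofs about the Normal Distribution}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Write $\x=\m+\sigma\bxi$ and $\zeta=-\langle\bxi,\m\rangle/r\sim\mathcal N(0,1)$.
Projecting on $\m$ gives $\|\x\|\ge|r-\sigma\zeta|$. Hence
$r-\|\x\|\le\sigma|\zeta|$, which proves the last claim. Also, $\|\x\|\le r$ forces
$0\le\zeta\le2r/\sigma$, which proves the upper bound because $\phi\le1/2$.

For the lower bound, expanding the square gives
\begin{equation}\label{eq:success}
\|\x\|\le r\iff\sigma\|\bxi\|^2\le2r\zeta .
\end{equation}
With $h=\sqrt{d\sigma/r}$, Markov's inequality yields
\[
P(0)\ge\Prob(\zeta\ge h)-\Prob\bigl(\sigma\|\bxi\|^2>2rh\bigr)
\ge\frac12-\frac h2-\frac{d\sigma}{2rh}=\frac12-h .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dilation}]
Let $\rho=e^{-a}$, and let $g(\x)\propto\exp(-\|\x\|^2/(2\sigma^2))$ be the density
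of $\mathcal N(\boldsymbol0,\sigma^2\mathbf I_d)$. Dilating the ball of radius
$\rho r$ onto the ball of radius $r$ gives
\begin{equation}\label{eq:dilate}
P(a)=e^{-da}\int_{\|\x\|\le r}g(\rho\x-\m)\,\mathrm d\x .
\end{equation}
On the domain of integration,
\[
\|\rho\x-\m\|^2-\|\x-\rho\m\|^2=(1-\rho^2)(r^2-\|\x\|^2)\ge0 .
\]
So the integrand is at most the probability density $g(\x-\rho\m)$, and
$P(a)\le e^{-da}$.

On the shell $\rho r<\|\x\|\le r$, the bound $\langle\x,\m\rangle\le r\|\x\|$ gives
\[
\|\rho\x-\m\|^2-\|\x-\m\|^2
\le(1-\rho)\|\x\|\bigl(2r-(1+\rho)\|\x\|\bigr)
\le(1-\rho)^2(2+\rho)r^2\le3a^2r^2 .
\]
Restricting~\eqref{eq:dilate} to the shell therefore shows
\[
P(a)\ge e^{-da-\frac32(ar/\sigma)^2}\bigl(P(0)-P(a)\bigr),
\]
which is the second inequality. Finally, $1+e^{5/2}<14$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:integer}]
Let $\theta=1/(2\sigLB)$ and $\gamma=(1-\beta^{-2})/2>0$. Since
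$\phi(x/\beta)=e^{\gamma x^2}\phi(x)$,
\[
2\Phi(-\theta/\beta)=\frac2\beta\int_\theta^\infty\phi(x/\beta)\,\mathrm dx
\ge\frac p\beta\,e^{\gamma\theta^2}.
\]
(This is a weak form of \cite[Proposition~1]{HUS26}.) Thus
$q(\beta\sigLB)\le\exp(-np\,e^{\gamma\theta^2}/\beta)$. Here $np$ is bounded away
from zero, and $\theta\to\infty$ because $p\to0$.
\end{proof}

\subsection{Proof for (1+1)-LB-ES}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
Let $N=S_t+\dots+S_{t+s-1}$, so that $\sigma_{t+s}=\beta^{s(N-1)}\sigma_t$
by~\eqref{eq:sigma}. Each iteration fails with conditional probability at least
$1/2$, so $\Prob_t(N=0)\ge2^{-s}$. If iteration $i\ge1$ succeeds,
then~\eqref{eq:lb} gives $w_{i+j}\ge\beta^{s-j}\sigLB\ge\beta\sigLB$ for
$1\le j<s$. Hence $N\ge2$ requires an iteration $j$ of the block with
$w_j\ge\beta\sigLB$ and $\z_j=\boldsymbol0$. By the union bound,
$\Prob_t(N\ge2)\le s/C$. As $\beta^{s(N-1)}\le\alpha^s$,
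\[
\E_t[\sigma_{t+s}/\sigma_t]\le1-2^{-s}(1-\beta^{-s})+s\alpha^s/C=\lambda .
\]
Apply this to $\lfloor k/s\rfloor$ blocks, and bound each remaining update by the
factor $\alpha$. This proves the first claim. Proposition~\ref{prop:basic} gives
$\E_j[r_j-r_{j+1}]\le\sigma_j$, so
\[
\E_t[r_t-r_\infty]\le\sum_{k\ge0}\E_t[\sigma_{t+k}]
\le\frac{s\alpha^s}{1-\lambda}\,\sigma_t=C\sigma_t .\qedhere
\]
\end{proof}

\subsection{Proofs for (1+1)-LUB-ES}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
We have $\ind{G_t\ge a}\le G_t/a$ and $y_{t+1}=(y_t+sS_t-1)+G_t/\log\beta$. Since
$\psi$ is $1$-Lipschitz,
\[
bZ_t\le G_t+2bJ_t+b\psi(y_t)-b\psi(y_{t+1})=V_t-V_{t+1}.
\]
Hence $b\sum_{t<T}Z_t\le V_0-V_T\le V_0-\log r_T$. Taking expectations proves the
first claim.

For the second, let $\nu=\min\{T_\epsilon,k\}$ with an integer $k\ge1$. Then
$\nu\ge1$ and $r_{\nu-1}>\epsilon$. The definition of $Z_t$ also gives
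\[
bZ_t\le bc+2bK_t+b\psi(y_t)=bc+V_t-\log r_t .
\]
Use this bound for $t=\nu-1$ and the previous one for $t<\nu-1$. The result is
$b\sum_{t<\nu}Z_t\le V_0-\log\epsilon+bc$. Since $\{t<\nu\}\in\F_t$, the left side
has expectation at least $b\delta\,\E[\nu]$. Now let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Note that $\sigma_t/r_t=a\beta^{y_t+s-1}$ and $a\le1/d$. Let
$S_t'=S_t\ind{y_t\ge1-s}$. If $y_t\ge1-s$, then $\sigma_t/r_t\ge a$. So
Proposition~\ref{prop:dilation} and~\eqref{eq:product} give
$\E_t[S_t']\le14\,\Prob_t(G_t\ge a)$ in every state. As $c=28s$,
\[
\E_t[Z_t]\ge\E_t[2J_t+W_t],\qquad\text{where}\quad
W_t=2sS_t'+|y_t|-|y_t+sS_t-1| .
\]

\emph{Case $y_t\ge1$.} Here $W_t=2sS_t+1-sS_t\ge1\ge\delta$, and $J_t\ge0$.

\emph{Case $y_t<1$.} Here $W_t\ge sS_t-1$. Indeed, a failure gives $W_t\ge-1$, a
success with $y_t<1-s$ gives $W_t=s-1$, and any other success gives
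$W_t\ge2s-(s-1)$. Moreover $d\sigma_t/r_t<da\beta^s=(\delta/s)^2$, so
Proposition~\ref{prop:basic} gives
\[
s\qLB P_t(0)\ge s\qLB/2-\delta\ge1+\delta .
\]
By~\eqref{eq:int}, $\E_t[Z_t]\ge\E_t[sS_t+2J_t]-1\ge\delta$.
\end{proof}

\section{Proofs of Main Theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Proposition~\ref{prop:integer}, choose $D$ so that $q(\beta\sigLB)\le1/C$ for
$n\ge D$. Fix $t\ge0$ and condition on $\F_t$. Let $k\ge1$ be the least integer
with $\beta^kr_t/\sigma_t\ge2C$. For $0\le j<k$, if the iterations $t,\dots,t+j-1$
have failed, then by Proposition~\ref{prop:basic} iteration $t+j$ succeeds with
probability at most
\[
\min\{1/2,\ \beta^jr_t/\sigma_t\}\le\min\{1/2,\ 2C\beta^{-(k-1-j)}\}.
\]
This uses the minimality of $k$ if $k\ge2$; if $k=1$, the right side is $1/2$.
So all $k$ iterations fail with probability at least
\[
\kappa=\prod_{i\ge0}\bigl(1-\min\{1/2,\ 2C\beta^{-i}\}\bigr),
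\]
which is positive because $\sum_i\beta^{-i}<\infty$. On that event,
Proposition~\ref{prop:contract} gives
$\E_{t+k}[r_\infty]\ge r_t-C\beta^{-k}\sigma_t\ge r_t/2$. Therefore
\begin{equation}\label{eq:stall}
\E_t[r_\infty]\ge\kappa r_t/2\qquad\text{for all }t\ge0 .
\end{equation}
The case $t=0$ proves the first claim with $C_{\mathrm{lower}}=\kappa/2$. Since
$r_\infty\le r_t$, \eqref{eq:stall} also gives $\Prob_t(r_\infty>0)\ge\kappa/2$ for
all $t$. By L\'evy's law, $r_\infty>0$ almost surely.

It remains to prove the last inequality in~\eqref{eq:rate}; the others hold
because $r_t$ is non-increasing. For $t\ge1$, let
$R=\log(r_t/r_{t+s})=G_t+\dots+G_{t+s-1}$. From $e^R\ge1+R$ we get
$R\le(1+R)(1-e^{-R})$. By~\eqref{eq:moments} and Minkowski's inequality,
$\E_t[(1+R)^2]^{1/2}\le1+\sqrt2\,s$. By Proposition~\ref{prop:contract},
\[
\E_t[(1-e^{-R})^2]\le\E_t[1-r_{t+s}/r_t]\le C\sigma_t/r_t .
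\]
The Cauchy--Schwarz inequality now gives
$\E_t[R]\le(1+\sqrt2\,s)\sqrt{C\sigma_t/r_t}$. Finally,
$\sum_\tau\lambda^{-\tau/2}\sigma_{s\tau}$ has finite expectation by
Proposition~\ref{prop:contract}, so $\sigma_{s\tau}\in O(\lambda^{\tau/2})$ almost
surely. Together with $r_{s\tau}\ge r_\infty>0$, this proves~\eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lub}]
The formula for $B$ follows from~\eqref{eq:choice}. Propositions~\ref{prop:sum}
and~\ref{prop:score} give both upper bounds, since $bc\le a\le1/d$. In particular,
$T_\epsilon$ is almost surely finite, and so
$\log(r_0/\epsilon)\le\sum_{t\ge0}G_t\ind{t<T_\epsilon}$.
By~\eqref{eq:moments}, the right side has expectation at most $\E[T_\epsilon]/d$.
\end{proof}

This completes the proofs of both theorems. The two remaining arguments serve only
the comparison with~\cite{HUS26}.

\begin{proof}[Proof of Corollary~\ref{cor:constants}]
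By definition, $1/\log\beta=vcd$ and $c/a=(1-v)cd$. Hence $b=1/(cd)=v\log\beta$.
Since $v<1/(d\log\alpha)$, we have $0<a<a'$. So $p^*\ge p'$ and
$cp^*-s\ge s-2>0$, and therefore $0<\delta<1$. By~\eqref{eq:success}, $P(0)$
decreases in $\bar\sigma$. We check the hypothesis of Proposition~\ref{prop:sum},
writing $\Delta=\psi(y_t)-\psi(y_t+sS_t-1)$.
\begin{itemize}
\item If $\bar\sigma_t<\ell$, then $\Delta=sS_t-1$, and~\eqref{eq:int} gives
$\E_t[Z_t]\ge\min\{1,s\qLB p_\ell-1\}\ge\delta$.
\item If $\bar\sigma_t>u$, then $\Delta=1-sS_t$, and $\E_t[Z_t]\ge1-sp_u\ge\delta$.
\item Otherwise, use $\Delta\ge-|sS_t-1|=2S_t-1-sS_t$, $P_t(a)\ge p^*$, and
$P_t(0)\le1/2$ to get
\[
\E_t[Z_t]\ge q(w_t)(cp^*-s/2)+2\,\E_t[S_t+J_t]-1 .
\]
If $w_t>\sigLB$, this is at least $1$, as $S_t+J_t=1$. If $w_t\le\sigLB$, it is at
least $\qLB(cp^*-s)$, as $1<s\qLB/2$.
\end{itemize}
The upper bounds follow because $bc=1/d$, and the lower bound is unchanged.

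For the order of $B$, Proposition~\ref{prop:basic} gives $\ell\ge(1/2-p_\ell)^2$,
and Proposition~\ref{prop:dilation} gives
$p'\ge p_u/\bigl(1+\exp(da'+\frac32(da'/\ell)^2)\bigr)$. Since $da'$ decreases in
$d$, the number $p'$ is bounded away from zero. So is $\delta$, and thus
$B=\delta p'/(2(s-1)d)\in\Theta(1/d)$.
\end{proof}

\begin{proof}[Proof of the last claim in Remark~\ref{rem:rate}]
In the setting of Theorem~\ref{thm:lb}, both $\sigma_t$ and $\sigma_t/r_t$ tend to
zero almost surely. If $w_t>\sigLB$ for all large $t$, then $w_t/\sigma_t$ would
eventually be constant by~\eqref{eq:lb}, forcing $w_t\to0$. Hence $w_t=\sigLB$
infinitely often, and $w_{s\tau}\le\alpha^s\sigLB$ for infinitely many $\tau$. Take
such a time $t=s\tau$, large enough that $a=\sigma_t/r_t\le1/(16d)$.
Propositions~\ref{prop:basic} and~\ref{prop:dilation} give $P_t(a)\ge1/56$, so
\[
\E_t[G_t]\ge\frac{q(\alpha^s\sigLB)}{56}\cdot\frac{\sigma_t}{r_t}
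\ge\frac{q(\alpha^s\sigLB)\,\sigma_0}{56\,r_0}\,\beta^{-s\tau}.
\]
This is not $O(e^{-3\tau})$ when $s\log\beta<3$.
\end{proof}

\end{document}
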